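# EXPONENTIAL WORST-CASE COMPLEXITY OF THE MODIFIED SELF-ADAPTIVE PROJECTION METHOD ON A STANDARD MONOTONE TEST PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conjugate gradient projection methods for monotone equations are usually tested on separable problems, from starting points with bounded entries, and the reported iteration counts hardly depend on the dimension $n$. In this paper, we ask whether this behaviour holds for all such starting points. We study the modified self-adaptive method GMSCG, in exact arithmetic, on its first test problem, whose components are $e^x+x-1$. With the published parameters and any fixed tolerance, the largest number of iterations over starting points in $[0,1/3]^n$ is $\exp(\Theta(\sqrt n))$ as $n\to\infty$, although the Jacobian has condition number below $2.4$ on that cube. The same order holds for every choice of parameters with a positive safeguard and a relaxation factor in $(1,2)$, on a cube whose side depends only on the parameters. Continuing the components affinely beyond the cube reduces the count to $O(\log n)$.

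**Mathematics Subject Classification.** 65H10, 65K05, 90C56, 90C60.

**Keywords.** Monotone equations, projection method, conjugate gradient, worst-case complexity, dimension dependence.

## 1. Introduction

Large systems of nonlinear equations are often solved by methods that use only function values and a few stored vectors. We consider the system

$$G(h)=0,\qquad h\in\Omega, \tag{1}$$

where $G:\mathbb R^n\to\mathbb R^n$ is continuous and $\Omega$ is nonempty, closed and convex. The Euclidean norm is denoted by $\|\cdot\|$.

**Definition 1.1.** The map $G$ is monotone if $\langle G(x)-G(y),x-y\rangle\ge0$ for all $x,y\in\mathbb R^n$.

For monotone maps, Solodov and Svaiter [9] combined a line search with a projection onto a separating hyperplane. Wang *et al.* [10] used a self-adaptive three-term conjugate gradient direction in this scheme, and Abubakar *et al.* [2] modified that direction. Abdullahi *et al.* [1] then safeguarded its denominator and proved that the resulting method, GMSCG, converges for Lipschitz monotone maps.

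The first test problem in [1], a common one in this literature, is

$$G(h)=\big(e^{h[1]}-1,\ g(h[2]),\dots,g(h[n])\big),\qquad g(x)=e^x+x-1,\qquad\Omega=\mathbb R^n_+ . \tag{2}$$

Here $h[i]$ is the $i$th coordinate, and we use the formula printed for $i\le n-1$ also for $i=n$. The unique solution is $0$. Table 1 of [1] reports at most eight iterations for every tested start and dimension, up to $n=10^5$.

Table 6 of [1], which concerns a tridiagonal exponential problem, looks very different. From one starting point the counts are $66$, $79$, $131$, $614$ and more than $1000$ as $n$ increases. From another, a run ends with a residual near $10^{10}$. This raises the question of whether the flat counts on (2) reflect a property of the method, like the mesh independence of Newton's method [3], or only the choice of starting points.

The existing theory does not decide this. Hamiss *et al.* [6] obtain convergence of a related method without Lipschitz continuity, but their convergence theorem gives no iteration bound. The map (2) satisfies $\|G'(h)\|\le2+\|G(h)\|$, so it is $(L_0,L_1)$-Lipschitz. For that class, the extragradient bounds of Choudhury and Loizou [4] for strongly monotone maps contain a term exponential in the initial distance. Greenberg and Loizou [5] removed this term for unconstrained problems, with steps normalized by the residual. Yoon *et al.* [11] proved rates for the hyperplane projection update under a line search that controls the relative change of $G$. These are upper bounds for other step rules. We know of no earlier superpolynomial lower bound in the dimension for a conjugate gradient projection method on one of its standard test problems.

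In this research, we show that the worst-case iteration count of GMSCG on (2), over a suitable fixed cube and with over-relaxation, is $\exp(\Theta(\sqrt n))$. The map is not designed for the purpose; only the starting point is chosen. The method itself lifts two coordinates to heights of order $\sqrt n$, and these two then obstruct each other for exponentially many iterations.

The growth of a few coordinates under explicit steps resembles the divergence mechanism found by Hutzenthaler *et al.* [7] for Euler's method. We join the stages of the orbit by a topological shooting argument, in the spirit of covering relations [12].

Section 2 describes the algorithm and the assumptions. Section 3 proves the complexity result. Section 4 applies it to the published parameters and gives a remedy. Section 5 concludes the paper.

## 2. Preliminaries and algorithm

From now on, $G$ and $\Omega$ are given by (2), arithmetic is exact, and the tolerance $tol>0$ is fixed.

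**Definition 2.1.** For $b>0$, let $\mathcal N_b(n)$ be the supremum, over $h_0\in[0,b]^n$, of the number of iterations performed by Algorithm 1 below.

**Assumption 2.2.** *The parameters satisfy $\rho\in(0,1)$, $\sigma>0$, $\mu>0$, $r\ge0$ and $1<\gamma<2$.*

**Assumption 2.3.** *There are $\bar a\in(0,b)$ and $\bar\alpha\in\{\rho,\rho^2,\dots\}$ such that*

$$\bar\alpha g(\bar a)>\max\{\rho,1/\gamma\}\,\bar a,\qquad g\big(\bar a-\bar\alpha g(\bar a)\big)>\sigma\bar\alpha g(\bar a),\qquad\bar\alpha g(b)>b. \tag{3}$$

We write the direction at $h$ as $d=-G(h)+c$. The vector $c$ is called the *correction*, and the pair $(h,c)$ a *state*. After a move from $h$ to $h'$, the new correction is

$$c'=\beta d+\theta v,\qquad\beta=\frac{\langle G(h'),v\rangle}{D},\qquad\theta=-\frac{\langle G(h'),d\rangle}{D}, \tag{4}$$

where

$$v=G(h')-G(h)+r(h'-h),\qquad w=v+\Big(1+\max\Big\{0,-\frac{\langle d,v\rangle}{\|d\|^2}\Big\}\Big)d,$$

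$$D=\max\{\mu\|w\|\|d\|,\ \langle d,w\rangle\}.$$

This is formula (11) of [1], because the multiple of $d$ contained in $w$ cancels in its numerator.

**Algorithm 1 (GMSCG [1]).**

**Input.** Take $h=h_0\in\Omega$ and $c=0$.

**Step 1.** Stop if $\|G(h)\|\le tol$. Otherwise put $d=-G(h)+c$.

**Step 2.** Find the largest $\alpha\in\{1,\rho,\rho^2,\dots\}$ for which $u=-\alpha d$ and $z=h-u$ satisfy

$$\langle G(z),u\rangle\ge\sigma\|u\|^2. \tag{5}$$

**Step 3.** With the maximum taken coordinatewise, compute

$$h'=\max\{0,\ h-\gamma\eta G(z)\},\qquad\eta=\frac{\langle G(z),u\rangle}{\|G(z)\|^2}. \tag{6}$$

**Step 4.** Compute $c'$ by (4), replace $(h,c)$ by $(h',c')$, and return to Step 1.

The successive points are denoted by $h_0,h_1,\dots$.

**Remark 2.4.** As in [1], directions obtained from (4) satisfy

$$\langle G(h),d\rangle=-\|G(h)\|^2,\qquad\|G(h)\|\le\|d\|\le(1+2/\mu)\|G(h)\|. \tag{7}$$

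Moreover, $D\ge\langle d,w\rangle\ge\|d\|^2$. Put $\Delta(d,v)=(\|d\|^2\|v\|^2-\langle d,v\rangle^2)^{1/2}$, which is a seminorm in each argument. If $\langle d,v\rangle\le0$, then $w-d$ is the component of $v$ orthogonal to $d$, and so

$$D=\max\Big\{\mu\sqrt{\Delta(d,v)^2+\|d\|^4},\ \|d\|^2\Big\}. \tag{8}$$

**Remark 2.5.** A *step of length* $\alpha>0$ means (6) with $u=-\alpha d$, whether or not $\alpha$ is a power of $\rho$. We call $\alpha$ *admissible* if it passes (5) and $\alpha/\rho$ fails. By monotonicity, every length smaller than a passing one also passes. Hence an admissible $\alpha\in\{\rho,\rho^2,\dots\}$ is the length chosen in Step 2.

We use the following elementary estimates:

$$|x|\le|g(x)|\le3|x|\quad(x\le1),\qquad|g(x)-x|\le1\quad(x\le0),$$

$$|g(x+y)-g(x)|\le4|y|(1+g(x))\quad(x\ge0,\ |y|\le1),\qquad g(x-y)y\le g(x)y. \tag{9}$$

Fix $\tau\in(0,1/4]$ such that $t:=1-\tau>\max\{\rho,1/\gamma\}$. For $a>0$ define

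$$\alpha(a)=\frac{ta}{g(a)},\qquad\eta(a)=\frac{ta}{g(\tau a)},\qquad\ell_a(x)=\gamma\,\eta(a)\,\alpha(a)\,g(x).$$

We call $a$ *tuned* if $\alpha(a)\in\{\rho,\rho^2,\dots\}$. Since $(\log\alpha)'(a)\to-1$, there are arbitrarily large tuned numbers, and the gaps between them are bounded. Taking $\bar a$ large and tuned, with $\bar\alpha=\alpha(\bar a)$, shows that **Assumption 2.2 implies Assumption 2.3 for all sufficiently large $b$.**

For an index set $X$, let $x_X$ be the restriction of $x$ to $X$, let $\mathbf 1_X$ be the indicator vector, and put $\langle x,y\rangle_X=\langle x_X,y_X\rangle$. If $x$ is constant on $X$, its value there is $x[X]$. We call $h[X]$ the *height* of $X$. Put

$$|x|_m=\max\{\|x\|_\infty,\ \|x\|/\sqrt m\}.$$

The notation $x\sim y$ means that $x/y\to1$, and $x\asymp y$ means that $x/y$ lies between two positive constants.

In the lower bound, $h[1]=c[1]=0$. This is preserved by (4) and (6), so the first coordinate is omitted in Lemmas 3.2–3.4.

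Finally, we recall the Poincaré–Miranda theorem [8]. *A continuous map $\Phi:\prod_{i=1}^p[x_i^-,x_i^+]\to\mathbb R^p$ has a zero if, for each $i$, $\Phi_i\le0$ on the face $x_i=x_i^-$ and $\Phi_i\ge0$ on the face $x_i=x_i^+$.*

## 3. Complexity result

Assumptions 2.2 and 2.3 hold throughout this section. The first lemma gives the upper bound. The next three describe the phases of a slow orbit: leaving the cube, climbing to height of order $\sqrt n$, and stalling.

**Lemma 3.1.** *For all large $n$, $\mathcal N_b(n)\le e^{7b\sqrt n}$.*

*Proof.* Since $\langle G(z),z\rangle\ge0$ and the projection is nonexpansive, (5) and (6) give the usual inequality [1, 9]

$$\|h'\|^2\le\|h\|^2-\gamma(2-\gamma)\sigma^2\frac{\|u\|^4}{\|G(z)\|^2}. \tag{10}$$

Thus all iterates have norm at most $R=b\sqrt n$. On the ball of radius $R+1$, the map $G$ has Lipschitz constant $L=e^{R+1}+1$. By (7), a length $\alpha$ passes (5) if

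$$\alpha(1+2/\mu)LR\le1\quad\text{and}\quad\alpha(L+\sigma)(1+2/\mu)^2\le1.$$

Hence $\|u\|\ge e^{-(1+o(1))R}$ at every iteration.

Next, $G=\nabla f$, where $f(h)=\sum_if_i(h[i])$ with $f_1(x)=e^x-x-1$ and $f_i(x)=f_1(x)+x^2/2$ for $i\ge2$. These functions are convex and nonnegative, and $|f_i'|\le2f_i+2$. Convexity and (5) give $f(z)\le f(h)\le LR^2$. Therefore $\|G(z)\|\le2LR^2+2\sqrt n$.

By (10), each iteration decreases $\|h\|^2$ by at least $e^{-(6+o(1))R}$. Since $\|h_0\|^2\le R^2$, the bound follows. □

In the next two lemmas, to *reset* some coordinates means to replace them in the new point before the new correction is computed by (4). The resets are a device for the shooting argument and will change nothing in the final orbit. Define

$$\bar\eta=\frac{\bar\alpha g(\bar a)}{g(\bar a-\bar\alpha g(\bar a))},\qquad T(x)=x-\gamma\bar\eta\,g\big(x-\bar\alpha g(x)\big).$$

By (3), $T(\bar a)<0$ and $2\delta:=T(b)-b>0$. The convex function $\bar\alpha g(x)-x$ vanishes at $0$ and is positive at $b$, so it increases on $[b,\infty)$. Consequently,

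$$T(x)\ge x+2\delta\qquad(x\ge b). \tag{11}$$

**Lemma 3.2.** *Fix $C_0\ge1$, and let $S,N\ge1$. Partition the indices into $W,F,B$ with*

$$M^2S^4N\le|W|\le C_0M^2S^4N,\qquad|F|\le C_0S^2N.$$

*Suppose that $h\ge0$, $h[W]=\bar a$, $\|h_F\|_\infty\le C_0$ and $|h_B|_N+|c|_N\le C_0/M$. For large $M$, the length $\bar\alpha$ is admissible, and its step gives*

$$h'_W=0,\qquad|h'_B|_N=O(1/M),\qquad h'[i]=\max\{0,T(h[i])\}+O(1/M)\quad(i\in F).$$

*After any reset on $F$ to values in $[0,C_0]$, the new correction satisfies $|c'|_N=O(1/M)$. The constants and the threshold for $M$ do not depend on $S$ or $N$.*

*Proof.* On $W$, the entries of $u$ are $\bar\alpha g(\bar a)+O(1/M)$. Off $W$, the vectors $u$, $G(h-u)$ and $G(h-u/\rho)$ have bounded entries and norm $O(S\sqrt n_*)$ with $n_*=N$. Thus the inner products in (5) and (6), divided by $|W|$, differ by $O(1/M)$ from those of the scalar problem at $\bar a$.

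By (3), the length $\bar\alpha$ passes. The length $\bar\alpha/\rho$ fails, because $\bar a-\bar\alpha g(\bar a)/\rho<0$. Also $\eta=\bar\eta+O(1/M)$, which gives the formulas on $W$ and $F$. On $B$ we have $h'[i]=O(h[i]+|c[i]|)$.

After the reset, the new residual vanishes on $W$. Both numerators in (4) are therefore $O(S^2N)$, while $D\ge\|d\|^2\asymp M^2S^4N$. Since $|d|_N$ and $|v|_N$ are $O(MS^2)$, we obtain $|c'|_N=O(1/M)$. □

A step of this kind sends most of the remaining coordinates to zero, so we can afford only boundedly many of them. The next lemma describes a *cycle* of two steps that avoids this loss. The first step sends a block $P$ to zero and lifts two sets $Q$ and $F$. The second sends $Q$ to zero and makes the correction negligible off $Q$. The other coordinates hardly move.

**Lemma 3.3.** *Let $Y\ge a^2$ and $E=e^{\tau a/2}$. Partition the indices into $P,Q,F,Z,B$, and put $m=|P|$, $q=|Q|$ and $\nu=m\eta(a)^2/Y^2$. Let $(h,c)$ be a state with $h\ge0$ that is constant on $P$ and on $Q$, and suppose that:*

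- **(C1)** $\nu\ge1$, $q=\lceil a^2\nu\rceil$ *and* $|F|\le\nu$;
- **(C2)** $|h[P]-a|\le a^{-2}$, $\ \ell_a(h[Q])\in[aY/2,2aY]$, *and* $\ell_a(h[i])\in[Y/4,4Y]$ *for* $i\in F$;
- **(C3)** $h_Z=0$ *and* $|G(h)_B|_m\le E$;
- **(C4)** $|c_{Z^c}|_m\le1$ *and* $\alpha(a)|c_Z|_m\le1$.

*Take a step of length $\alpha(a)$ to $h'$, update the correction, and take a step of length $\alpha(H)$ to $h''$, where $H=h'[Q]$. The following hold as $a\to\infty$, uniformly in all the other data.*

1. *Both lengths are admissible.*
2. *$H\sim\ell_a(h[Q])$, and $h''[i]\sim h'[i]\sim\ell_a(h[i])$ for $i\in F$.*
3. *$h''_Q=0$ and $|h''_P|_m+|(h''-h)_{Z\cup B}|_m\le1/a$.*
4. *If $\tilde h$ is obtained by resetting $h''$ on $F$ to values in $[0,5Y]$, then the new correction $\tilde c$ satisfies*

$$|\tilde c_{Q^c}|_q\le e^{-Y},\qquad-C\Big(\frac{\|G(\tilde h)_F\|_1}{q}+\frac{Y}{a^2}\Big)\le\tilde c[Q]\le\frac{CY}{a^2},$$

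*where $C$ depends only on $\tau$ and the parameters of the algorithm.*

*Proof.* Write $\alpha=\alpha(a)$ and $\eta_*=\eta(a)\sim ta/E^2$. Note that $\alpha E^2=o(\eta_*)$.

*First step.* On $P$ we have $u[P]=ta+O(1/a)$. Hence $z[P]=\tau a+O(1/a)$ and $g(z[P])\sim E^2$.

For $i\in Q\cup F$, condition (C2) gives $h[i]=O(a+\log Y)=o(Y)$ and

$$-g(z[i])\sim u[i]\sim\frac{\ell_a(h[i])}{\gamma\eta_*}.$$

Using (C1), (C3) and (C4), we obtain

$$\|u_P\|\sim ta\sqrt m,\quad\|u_Q\|\asymp a^2\sqrt m,\quad\|u_F\|=O(\sqrt m),\quad|u_Z|_m\le1,\quad|u_B|_m\le2\alpha E. \tag{12}$$

By (9), $|G(z)_Z|_m\le3$ and $|G(z)_B|_m=O(E)$. Thus $\|G(z)_{P^c}\|=O(E\sqrt m)$, and

$$\langle G(z),u\rangle\sim taE^2m,\qquad\|G(z)\|^2\sim E^4m,\qquad\|u\|^2\asymp a^4m.$$

Therefore $\alpha$ passes (5), and $\eta\sim\eta_*$.

For the length $\alpha/\rho$, the trial point is negative on $P\cup Q\cup F$, so these indices contribute negatively to the left side of (5). By (9), the others contribute at most $\rho^{-1}\langle G(h),u\rangle_B=o(m)$. Hence $\alpha/\rho$ fails.

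Since $\gamma t>1$, formula (6) gives $h'_P=0$. It also gives $h'[i]\sim\ell_a(h[i])$ on $Q\cup F$ and

$$|(h'-h)_{Z\cup B}|_m=O(a/E),\qquad|G(h')_Z|_m=O(\eta_*),\qquad|G(h')_B|_m=O(E). \tag{13}$$

*Second direction.* We have $H\asymp aY$. Call a vector $x$ *moderate* if $|x|_q\le e^{o(H)}$, and let $\mathcal M$ denote any moderate vector. The inner product of two moderate vectors is at most $qe^{o(H)}$ in absolute value.

Since $a$, $Y$ and $\log(m/q)$ are $o(H)$, the vectors $h$, $h'$, $G(h)$, $d$ and $G(h')_{Q^c}$ are moderate. Hence

$$G(h')=g(H)\mathbf 1_Q+\mathcal M,\qquad v=g(H)\mathbf 1_Q+\mathcal M.$$

Put $\Gamma=g(H)\sqrt q$. As $d[Q]\le-1$, we have $\langle d,v\rangle<0$. As $d$ is constant on $Q$,

$$\Delta\big(d,g(H)\mathbf 1_Q\big)=\Gamma\|d_{Q^c}\|\ge\Gamma\|d_P\|\ge qg(H).$$

It follows from (8) and (12) that

$$D\sim\mu\Gamma\|d_{Q^c}\|,\qquad\beta\sim\frac{\Gamma}{\mu\|d_{Q^c}\|}=O(g(H)),\qquad\theta=O(a).$$

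The new direction therefore satisfies $d'_{Q^c}=\beta d_{Q^c}+\mathcal M$. The identity $\langle G(h'),d'\rangle=-\|G(h')\|^2$ then gives $|d'[Q]+g(H)|\le e^{o(H)}$. For $u'=-\alpha(H)d'$ we obtain

$$u'[Q]=tH+o(1),\qquad u'_{Q^c}=\lambda u_{Q^c}+e^{-H}\mathcal M,\qquad\lambda\sim\frac{tH\sqrt q}{\mu\|u_{Q^c}\|}\asymp a\eta_*. \tag{14}$$

*Second step.* Let $X=P\cup Z\cup B$ and $z'=h'-u'$. By (12)–(14), we have $u'[i]\asymp aY$ on $F$, $\|u'_X\|_\infty=o(1)$, and

$$|\langle G(h'),u'\rangle_X|=O(\lambda\eta_*m+\lambda\alpha E^2m)=O(\lambda\eta_*m). \tag{15}$$

Thus $z'$ is negative on $F$, the vectors $u'$ and $G(z')_{Q^c}$ are moderate, and $z'[Q]=\tau H+o(1)$. Consequently,

$$\langle G(z'),u'\rangle\sim qtHg(\tau H),\qquad\|G(z')\|^2\sim qg(\tau H)^2,\qquad\|u'\|^2\le qe^{o(H)}.$$

So $\alpha(H)$ passes, and the coefficient in (6) satisfies $\eta'\sim\eta(H)$.

For the length $\alpha(H)/\rho$, the indices in $Q\cup F$ contribute negatively. By (9) and (15), the contribution of $X$ is at most $O(\lambda\eta_*m)$. This is negligible compared with $\|u'_P\|^2\asymp\lambda^2a^2m$, so that length fails.

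Formula (6) now gives $h''_Q=0$ and $(h''-h')_{Q^c}=e^{-\tau H}\mathcal M$. Together with (13), this proves statements 1–3.

*New correction.* The vector $G(\tilde h)$ is moderate and vanishes on $Q$. In (4) we now have

$$v'=-g(H)\mathbf 1_Q+\mathcal M,\qquad d'=g(H)\mathcal M,\qquad D'\ge\|d'\|^2\ge qg(H)^2.$$

Hence $|\beta'|\le e^{-2H+o(H)}$ and $|\theta'|\le e^{-H+o(H)}$, and

$$\tilde c=-\frac{qg(H)^2}{D'}\cdot\frac{\langle G(\tilde h),u'\rangle}{qtH}\,\mathbf 1_Q+e^{-H}\mathcal M.$$

The first fraction lies in $(0,1]$. The contribution of $F$ to the second fraction is nonnegative and is $O(\|G(\tilde h)_F\|_1/q)$. Estimate (15) remains valid with $\tilde h$ in place of $h'$, because $G(\tilde h)_X=G(h')_X+e^{-\tau H}\mathcal M$. The contribution of $X$ is therefore $O(\lambda\eta_*m/(qH))=O(Y/a^2)$. This proves statement 4. □

**Lemma 3.4.** *Let $H$ be sufficiently large and $n\le H^3$. Suppose that Algorithm 1 reaches a state with $h[p]=H$ and $h[s]=0.6H$ for two indices $p,s$, and $h[i]\le1$ for all other $i$. Suppose also that*

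$$|c[p]|,\ |c[s]|\le e^{H/2},\qquad c[i]\le e^{H/2}\ \text{ for all }i. \tag{16}$$

*Then the algorithm performs at least $\lfloor e^{H/6}\rfloor$ further iterations, during which it stays within distance $1$ of this point.*

*Proof.* Consider any state of the algorithm that is within distance $1$ of the given point and satisfies (16). By (7),

$$-d[p]\asymp\|d\|\asymp e^H,\qquad-d[s]\asymp e^{0.6H}.$$

Try $\alpha=\omega e^{-0.8H}$, with $\omega$ in a fixed compact subset of $(0,\infty)$. For large $H$, we have $z[p]<0$, $z[s]=h[s]+o(1)$, and $z[i]\le3$ for all other $i$. With constants independent of $\omega$,

$$\|u\|\asymp\omega e^{0.2H},\qquad g(z[s])u[s]\asymp\omega e^{0.4H},\qquad\|G(z)_{\{s\}^c}\|=O(\sqrt n+\|u\|)=O(\|u\|).$$

Hence (5) holds when $\omega$ is a sufficiently small constant.

In the other direction, $p$ contributes negatively to (5), and by (9) the indices other than $p,s$ contribute at most $O(\sqrt n\|u\|)$. Hence (5) fails when $\omega$ is a sufficiently large constant.

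The chosen length therefore satisfies $\alpha\asymp e^{-0.8H}$. Since $\|G(z)\|\asymp e^{0.6H}$, we get $\eta=O(e^{-0.8H})$. So coordinate $s$ moves by $O(e^{-0.2H})$, and the remaining coordinates move by $O(e^{-0.6H})$ in norm. It follows that $\|v\|=O(e^{0.4H})$ and

$$\|c'\|\le\frac{2\|G(h')\|\,\|v\|}{\|d\|}=O(e^{0.4H}).$$

Thus (16) is preserved. The total displacement in $\lfloor e^{H/6}\rfloor$ steps is $O(e^{-H/30})<1$, and the residual stays above $tol$. Induction completes the proof. □

**Theorem 3.5.** *Let Assumptions 2.2 and 2.3 hold, and let $\varepsilon\in(0,1)$. There is $\kappa>0$ such that, for all sufficiently large $n$, some $h_0\in[0,b]^n$ has at least $(1-\varepsilon)n$ entries equal to $\bar a$ and generates iterates of Algorithm 1 on (2) with*

$$\|G(h_k)\|\ge\kappa\sqrt n\quad\text{for }0\le k\le e^{\kappa\sqrt n},\qquad\max_k\|h_k\|_\infty\ge\kappa\sqrt n.$$

*In particular, $e^{\kappa\sqrt n}\le\mathcal N_b(n)\le e^{7b\sqrt n}$.*

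*Proof.* The upper bound is Lemma 3.1. For the lower bound, we construct an orbit consisting of $J$ initial steps from Lemma 3.2, then cycles $0,\dots,K$ from Lemma 3.3, and then the stall of Lemma 3.4.

*Constants.* We choose, in this order, a large tuned number $A$, a large number $a_*$, an integer $J\ge1$ with $b+J\delta\ge2a_*^3$, and a large integer $M$. None of them depends on $n$, which is taken large last. Put

$$b_j=b+j\delta,\qquad M_J=1,\qquad M_j=MM_{j+1}^2,\qquad N=\lfloor n/(2M_0^2)\rfloor.$$

The last cycle has the data

$$a_K=A,\qquad m_K=N,\qquad Y_K=\eta(A)\sqrt{N/2}.$$

The earlier cycles are defined backwards. Start with $Y_{K-1}=\frac12\log N$. Let $a_k$ be the largest tuned number not exceeding $\sqrt{Y_k}$, and put $Y_{k-1}=a_k$. Stop as soon as $a_k\le a_*^3$, and give that cycle the index $0$. This determines $K$. Then $a_0\in[a_*,a_*^3]$, and $a_k^2\le Y_k\le2a_k^2$ for $k<K$.

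Set $m_0=N$ and $m_{k+1}=\lceil m_ke^{-a_k}\rceil$ for $k+1<K$. For every $k\le K$, set $\nu_k=m_k\eta(a_k)^2/Y_k^2$ and $q_k=\lceil a_k^2\nu_k\rceil$.

We have $\nu_K=2$. For $k<K$, the numbers $m_k$ and $\nu_k$ are $N^{1-o(1)}$ as $N\to\infty$, because $\sum_{k<K}a_k=O(\sqrt{\log N})$. Also,

$$\log\frac{N}{m_k}\le2\sqrt{a_k}\quad(k<K),\qquad e^{a_k/3}\le\frac{q_k}{m_{k+1}}\le e^{a_k}\quad(k+1<K). \tag{17}$$

*Blocks.* In $\{2,\dots,n\}$ choose the following disjoint blocks:

- $P_k$ and $Q_k$, of sizes $m_k$ and $q_k$, for $0\le k\le K$;
- two singletons $\{p\}$ and $\{s\}$;
- $W_j$, of size $M_j^2N$, for $1\le j<J$.

The blocks of the first two kinds contain at most $4N$ indices. Let $W_0$ consist of all remaining indices. For large $M$ and $n$, we have $|W_0|\ge(1-\varepsilon)n$ and $M_0^2N\le|W_0|\le3M_0^2N$. All vectors below are constant on each block.

In initial step $j$ we take $W=W_j$, $S=M_{j+1}$ and $B=W_0\cup\dots\cup W_{j-1}$, and $F$ is the rest.

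In cycle $k$ we take $P=P_k$, $Q=Q_k$ and $Z=Q_{k-1}$, with $Q_{-1}=\emptyset$. The set $F$ is

$$F_k=\{p,s\}\cup\bigcup_{k<j<K}P_j\cup\bigcup_{k<j\le K}Q_j,$$

and $B$ is the rest. In particular, the large block $P_K$ waits in $B$ until the last cycle. Condition (C1) holds, since $|F_K|=2$ and $|F_k|\le5m_ke^{-a_k}\le\nu_k$ for $k<K$.

*A run with resets.* Start with $c=0$ and use the step lengths specified in Lemmas 3.2 and 3.3. At the start of each stage, impose the following heights, by a reset if the stage is not the first.

- In initial step $j$, the block $W_j$ has height $\bar a$. Each block in $F$ has a free height in $[\bar a,b_j]$.
- In cycle $k$, the block $Q_k$ and each block in $F_k$ have free heights in the intervals defined by (C2). If $k<K$, then $P_k$ has height $a_k$. In cycle $0$ we also give $P_K$ the height $A$.

The free heights, taken over all stages, range over a finite-dimensional box.

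For $k<K$, the free heights in cycle $k$ are $(1+\tau)a_k+O(\log a_k)$, so they lie in $[a_k,2a_k]$. For $k=K$, they are $\frac12\log N+O_A(1)$. Hence:

$$\text{the heights imposed in cycle }k+1\text{ lie in }[Y_k/2,\,2Y_k]. \tag{18}$$

The heights imposed in cycle $0$ lie in $[A,b_J]$.

*The lemmas apply throughout the box.* Lemma 3.2 applies $J$ times in succession, with constants independent of $M$ and $N$. Afterwards, both the correction and the restriction of $h$ to $\bigcup_jW_j$ have $|\cdot|_N$-norm $O(1/M)$. This gives (C4) for cycle $0$.

We continue by induction over the cycles. By statement 3 of Lemma 3.3, at the start of cycle $k$ we have $h_Z=0$ and

$$|h[P_K]-A|\le\sum_{j<K}1/a_j\le A^{-2}.$$

This completes (C2). On the blocks already used, namely all $W_j$ and all $P_j,Q_j$ with $j<k$, the same statement gives

$$|h_{\rm used}|_N\le O(1/M)+\sum_{j\le K}1/a_j\le1. \tag{19}$$

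For $k<K$, estimates (17) and (19) imply

$$|G(h)_B|_{m_k}\le e^{\sqrt{a_k}}\big(g(A+1)+3\big)\le e^{\tau a_k/2}.$$

For $k=K$, they imply $|G(h)_B|_N\le3\le e^{\tau A/2}$. So (C3) holds.

It remains to deduce (C4) for cycle $k+1$ from statement 4 for cycle $k$. Since $q_k/m_{k+1}\le e^{a_k}$,

$$|c_{Z^c}|_{m_{k+1}}\le e^{-Y_k+a_k/2}\le1.$$

Suppose that $k+1<K$. Conditions (C1) and (C2) for cycle $k+1$ give $\alpha(a_{k+1})\|G(h)_{F_k}\|=O(a_{k+1}^2\sqrt{m_{k+1}})$, and $|F_k|=O(m_{k+1})$. The Cauchy–Schwarz inequality and statement 4 yield

$$\alpha(a_{k+1})|c_Z|_{m_{k+1}}=O\Big(a_{k+1}^2\sqrt{\frac{m_{k+1}}{q_k}}+\alpha(a_{k+1})\sqrt{\frac{q_k}{m_{k+1}}}\Big).$$

By (17) and $a_{k+1}\asymp a_k^2$, this is at most $1$ for large $a_*$.

Suppose that $k+1=K$. Then $\|G(h)_{F_k}\|_1=O_A(\sqrt N)=o(q_k)$ and $q_k\le N$. Hence $\alpha(A)|c_Z|_N\le3C\alpha(A)\le1$ for large $A$. This completes the induction.

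*Removing the resets.* To each free height we assign a mismatch. It is the height that its stage produces for the block, minus the height imposed on that block at the next stage. There are two exceptions.

- For $Q_k$ in cycle $k$, the mismatch is $h'[Q_k]-H_k$, where $H_k$ is a fixed tuned number with $H_k=a_kY_k+O(1)$.
- For $p$ and $s$ in cycle $K$, the mismatches are $h''[p]-Y_K$ and $h''[s]-0.6Y_K$.

The step lengths are constant or depend continuously on the state, and all denominators in (4) and (6) are positive. So the mismatches are continuous on the box.

Each mismatch is negative when its own variable is at the lower end of its interval, and positive at the upper end, whatever the other variables are:

- In initial step $j$, the two ends produce heights $O(1/M)$ and, by (11), more than $b_{j+1}$.
- For a block in $F_k$, the two ends produce $(1+o(1))Y_k/4$ and $(1+o(1))4Y_k$. The target lies in $[Y_k/2,2Y_k]$, by (18) when $k<K$.
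- For $Q_k$, the two ends produce $(1+o(1))a_kY_k/2$ and $(1+o(1))2a_kY_k$.

By the Poincaré–Miranda theorem, all mismatches vanish at some point of the box. At that point the resets change nothing, and every step length is an admissible positive power of $\rho$. By Remark 2.5, the run is generated by Steps 2–4 of Algorithm 1. It starts in $[0,b]^n$, with height $\bar a$ on $W_0$.

*The stall.* Up to the start of the last cycle, the $N$ coordinates of $P_K$ are at least $\min\{\bar a,A-1\}$. After each of its two steps, coordinate $p$ is at least $Y_K/2$. So the residual is at least a constant multiple of $\sqrt n$ throughout, and the algorithm does not stop.

After the last cycle, $h[p]=Y_K$ and $h[s]=0.6Y_K$. Estimate (19) now covers all other coordinates, and statement 4 of Lemma 3.3 gives (16) with $H=Y_K$. Since $Y_K\asymp\sqrt n$, Lemma 3.4 applies. Coordinate $p$ therefore stays at least $Y_K-1$ for $\lfloor e^{Y_K/6}\rfloor$ further iterations. Taking $\kappa$ small enough completes the proof. □

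## 4. Application to the published parameters

The benchmark experiments in [1] use $\rho=0.46$, $\sigma=10^{-6}$, $\gamma=1.22$, $\mu=0.56$ and $r=2\cdot10^{-6}$.

**Corollary 4.1.** *For these parameters, $\log\mathcal N_{1/3}(n)=\Theta(\sqrt n)$. For each fixed $\varepsilon\in(0,1)$, the same order is attained by starting points that agree with $(0.1,\dots,0.1)$ in at least $(1-\varepsilon)n$ entries.*

*Proof.* Take $\bar a=0.1$, $\bar\alpha=0.46$ and $b=1/3$. Then $0.094<\bar\alpha g(\bar a)<0.095$, whereas $\max\{\rho,1/\gamma\}\bar a<0.082$. Also $g(\bar a-\bar\alpha g(\bar a))>0.01>\sigma\bar\alpha g(\bar a)$, and $\bar\alpha g(b)>0.335>b$. Thus (3) holds, and Theorem 3.5 applies. □

From $(0.1,\dots,0.1)$ itself, Table 1 of [1] reports a single iteration. On $[0,1/3]^n$, the eigenvalues of the Jacobian lie in $[1,2.4)$, and the map $h\mapsto h-G(h)/2.4$ contracts the cube into itself with factor $7/12$. The slow behaviour thus comes from the method leaving the cube. It persists if the stopping test uses $\|G(h)\|/\sqrt n$ with a fixed tolerance below $\kappa$.

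The usual linear convergence argument shows that the difficulty is easy to remove for this problem.

**Proposition 4.2.** *Let Assumption 2.2 hold and let $tol\le b$. Define $\hat G$ by continuing each component of (2) along its tangent line for arguments greater than $b$. From every $h_0\in[0,b]^n$, Algorithm 1 applied to $\hat G$ stops after $O(\log n)$ iterations, at a point with $\|G(h)\|\le tol$.*

*Proof.* The map $\hat G$ is monotone and has Lipschitz constant $L=e^b+1$. Moreover, $\|h\|\le\|\hat G(h)\|\le L\|h\|$ on $\Omega$. By (7), the step lengths are bounded below and $\|\hat G(z)\|=O(\|\hat G(h)\|)$, with constants independent of $n$. Inequality (10) then gives $\|h'\|\le\vartheta\|h\|$ for some $\vartheta<1$ independent of $n$. The count follows from $\|h_0\|\le b\sqrt n$. At termination $\|h\|\le tol\le b$, so $\hat G(h)=G(h)$. □

## 5. Conclusions

On the test problem (2), over-relaxed GMSCG has worst-case iteration count $\exp(\Theta(\sqrt n))$ over every fixed cube satisfying Assumption 2.3. For the published parameters, the cube $[0,1/3]^n$ suffices. The Euclidean distance to the solution decreases at every step, yet single coordinates can rise to order $\sqrt n$, the largest order that this decrease permits.

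The result is asymptotic and concerns the worst starting point. The constants in the construction are large, and we do not claim that it accounts for the particular runs in Table 6 of [1]. The case $\gamma\le1$ and the behaviour from random starting points remain open.
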